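# Efficient Resilient Linear Classification: The Exact Cost of Polynomial Time under Attacks on Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification algorithm is resilient if an attacker who replaces part of each training class cannot make it misclassify an entire clean class. Park, Weimer and Lee showed that a mixed integer program is resilient whenever less than half of each class is replaced. We determine how much of this resilience is available to deterministic polynomial-time algorithms that output linear classifiers, assuming P ≠ NP.

If a fraction $a>0$ of each of $k$ classes may be replaced, the optimal worst-class error is $\min\{1,\frac12+\frac32a\}$ for $k=2$ and $\min\{1,1-\frac1k+a\}$ for every fixed $k\ge3$. The polynomial-time breakdown point is therefore $1/\max\{k,3\}$, so two classes break down as early as three. For two classes we also determine all optimal trade-offs under unknown, unequal budgets. An efficient algorithm can be resilient to one sixth of all budget pairs and no more, compared with one quarter for the integer program.

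## 1 Introduction

Cyber-physical systems often learn their classifiers from sensor logs that an attacker can reach, and a few well-placed training points can mislead a standard learner [2]. Park, Weimer and Lee [1] proposed a worst-case model of this threat. The attacker replaces a bounded number of feature vectors in each class. The algorithm does not know these bounds, and it is charged its largest class-conditional error on the clean data. It is *resilient* if this error stays below one.

In this model, one tampered point defeats convex loss minimization. In contrast, the majority 0-1 loss algorithm of [1] is resilient as long as less than half of each class is tampered with. That algorithm solves a mixed integer program, whose cost limited the medical experiment in [1] to a fifth of the data. Faster formulations and multiclass extensions were left as future work.

We ask how much resilience survives when the algorithm must run in polynomial time. Known hardness results for noisy halfspaces do not settle this. They rule out accuracy noticeably above one half, whereas resilience asks only for nonzero accuracy on each clean class.

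The contributions of this work are:

1. the exact polynomial-time resilience for two classes at every nonzero pair of budgets;
2. a family of simple algorithms that asymptotically dominates every polynomial-time binary algorithm, at all budgets simultaneously;
3. the polynomial-time optimum, $1/6$, of the design problem posed in [1];
4. the exact polynomial-time resilience for every fixed $k\ge3$ under equal budgets.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the limits of efficient algorithms, and Section 6 presents algorithms that meet them. Section 7 gives numerical examples, and Section 8 discusses countermeasures and future work. Complete proofs are in the appendix.

## 2 Related Work

This section covers learning with corrupted data (Section 2.1), hardness results (Section 2.2), and the geometric ideas behind our algorithms (Section 2.3).

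### 2.1 Learning with Errors

The attack model of [1] is a class-wise, finite-sample relative of malicious errors [3] and nasty noise [4]. Optimal overall error rates under such noise, and their efficient attainment, are studied in [5, 6]. Efficient robust learners for binary and multiclass linear classifiers are known under margin or distributional assumptions [7, 8, 9]. We assume only that the clean data are linearly separable.

Breakdown points of particular classifiers are analyzed in [10]. A precedent for a sharp *computational* breakdown point is the work of Hardt and Moitra on subspace recovery [11].

### 2.2 Hardness of Learning Halfspaces

Guruswami and Raghavendra [12] and Feldman et al. [13] proved that finding a halfspace of accuracy $\frac12+\epsilon$ is NP-hard, even when one of accuracy $1-\epsilon$ exists. This was strengthened in [14], and then by Ghoshal and Saket [15], whose theorem is the starting point of our reductions.

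These results are tight for overall accuracy because of the constant classifier, which is never resilient. Applied directly to the metric of [1], they give a lower bound near $\frac12$ and exclude resilience at no budget.

### 2.3 Partitions of Measures

Our binary algorithm is a form of cut-and-choose. For $k$ atomless measures on a line, the moving knife [16] gives each measure an interval of mass $1/k$. Training data can have atoms shared between classes, which the knife cannot split.

Makeev proved that several measures in high dimension can be equipartitioned by a fan; see Schnider [17] for a proof and extensions. Gromov and Klartag [18] showed that a measure with little mass on low-dimensional subspaces has nearly radial projections. Lemma 4 adapts these ideas to finite data. The additional difficulty here is the mass that does lie on low-dimensional subspaces.

## 3 Setup for Efficient Resilient Classification

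This section restates the model of [1] for a fixed number $k\ge2$ of classes. We write $x\wedge1$ for $\min\{x,1\}$. All data sets are multisets, as in [1]. For a multiset $X$, we write $X(C)$ for the fraction of its points that lie in $C$.

| symbol | description |
|---|---|
| $D$, $D'$ | clean and tampered training data |
| $N=(N_1,\dots,N_k)$ | class sizes |
| $\mathbf a=(a_1,\dots,a_k)$ | fractions that may be replaced |
| $(a,b)$ | positive and negative budgets when $k=2$ |
| $\mathrm{acc}_i(h\mid D)$ | accuracy of $h$ on class $i$ of $D$ |
| $V$, $V_{\rm eff}$ | resilience metric and its efficient optimum |
| $\phi$, $g_\phi$ | tie rule and its resilience bound |

*Table 1: Notation.*

### 3.1 Linear Classification

Training data $D=(D_1,\dots,D_k)$ consist of multisets $D_i\subset\mathbb Q^d$ of sizes $N_i\ge1$. A *linear classifier* is a tuple $h=(h_1,\dots,h_k)$ of affine functions. Its $i$th region is
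$$R_i=\{x: h_i(x)>h_j(x)\text{ for all }j\ne i\},$$
and $\mathrm{acc}_i(h\mid D)=D_i(R_i)$. For $k=2$ we use one affine function, with positive region $\{h>0\}$ and negative region $\{h<0\}$.

Clean data are *separable*: some linear classifier has accuracy one on every class.

An algorithm maps training data to a linear classifier. It is *efficient* if it is deterministic and runs in time polynomial in the length of the list of training points. The dimension $d$ is part of the input.

### 3.2 Attacker Capabilities

**Definition 1 (bounded feature attack [1]).** $D'$ is an $\mathbf a$-BFA of $D$ if $|D_i'|=N_i$ and $|D_i'\setminus D_i|\le a_iN_i$ for all $i$.

The points of the multiset difference $D_i'\setminus D_i$ are *tampered*, and the other points of $D_i'$ are *genuine*. The integer budgets $\alpha$ of [1] correspond to $a_i=\alpha_i/N_i$.

### 3.3 Resilience Metric

**Definition 2 (resilience metric [1]).** For an algorithm $P$, let
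$$V(P\mid N,\mathbf a)=\max_{D,D'}\ \max_i\ \bigl(1-\mathrm{acc}_i(P(D')\mid D)\bigr).$$
Here $D$ ranges over separable data with class sizes $N$, in any dimension, and $D'$ ranges over its $\mathbf a$-BFAs. The algorithm is *resilient* if $V<1$ and *perfectly attackable* if $V=1$.

The metric is nondecreasing in each budget.

## 4 Problem Formulation

Without a time limit, resilience is possible for every $k$ whenever all $a_i<\frac12$. The argument of [1] applies unchanged. The clean separator has accuracy above $\frac12$ on every class of $D'$, and any classifier with this property is correct on a genuine point of every class.

For $k=2$, the design problem of [1] is to minimize the number of budget pairs at which resilience fails. Let $\rho(P\mid N)$ be the fraction of pairs $\alpha\in\{0,\dots,N_1\}\times\{0,\dots,N_2\}$ at which $P$ is resilient. For the majority algorithm, $\rho$ tends to $\frac14$.

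**Problem (efficient resilient classification).** Determine
$$V_{\rm eff}(\mathbf a)=\inf_{P\text{ efficient}}\ \sup_N\ V(P\mid N,\mathbf a).$$
For $k=2$, also determine which bounds a single efficient algorithm can meet at all budgets, and how large $\rho$ can be.

In the first question the algorithm may be chosen for the given budgets. In the second the budgets are unknown, as in [1]. We call $\sup\{a:V_{\rm eff}(a,\dots,a)<1\}$ the *efficient breakdown point*.

## 5 Limits of Efficient Linear Classification

This section gives lower bounds for two classes (Section 5.1) and for more classes (Section 5.2).

### 5.1 Binary Classification

The obstruction for two classes is a contested feature vector. Suppose that a third of each class sits at the origin and that the remaining points form a hard instance. The class that is denied the origin cannot efficiently be given much more than half of its remaining points. These make up about a third of that class, and all of them may have been planted.

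An algorithm can still choose which class gets the contested vector. The next definition describes this choice.

**Definition 3 (tie rule).** A *tie rule* is an increasing, piecewise linear bijection $\phi:[0,1]\to[0,1]$ whose graph has finitely many vertices, all rational. Its resilience bound is
$$g_\phi(a,b)=\left(\frac12+\max\left\{a+\frac{\phi^{-1}(b)}2,\ b+\frac{\phi(a)}2\right\}\right)\wedge1 .$$

**Theorem 1.** *Assume* P ≠ NP. *For every efficient binary algorithm $P$ and every $\epsilon>0$, there is a tie rule $\phi$ such that, for infinitely many $n$,*
$$V\bigl(P\mid(n,n),(a+\epsilon,b+\epsilon)\bigr)\ge g_\phi(a,b)\qquad\text{for all }a,b\in[0,1].$$

*Proof sketch.* We pad a hard instance with a fraction $p$ of positives and a fraction $q$ of negatives at the origin, and run $P$ for a grid of pairs $(p,q)$. The labels that $P$ gives to the origin determine $\phi$. See Section A.2.1. ∎

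### 5.2 Multiclass Classification

**Theorem 2.** *Assume* P ≠ NP, *and let $k\ge2$ and $a,\epsilon>0$. Every efficient algorithm $P$ satisfies, for infinitely many $n$,*
$$V\bigl(P\mid(n,\dots,n),(a,\dots,a)\bigr)\ge\left(1-\tfrac1k+a-\epsilon\right)\wedge1 .$$

*Proof sketch.* A product of hard instances forces accuracy at most about $1/k$ on some tampered class. Almost all of the budget can then be charged to the correctly classified points of that class. See Section A.2.2. ∎

For $k=2$, contested vectors make Theorem 1 strictly stronger than Theorem 2. One might expect a similar penalty for every $k$, giving breakdown point $1/(k+1)$. The next section shows that the penalty disappears when $k\ge3$.

## 6 Efficient Resilient Linear Classification

This section gives algorithms that match Theorems 1 and 2, and then solves the problem of Section 4. Neither algorithm takes the budgets as input.

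### 6.1 Resilience of Median Classification

For a tie rule $\phi$, the algorithm $P_\phi$ works as follows.

1. Compute a linear functional $u$ that takes different values on different vectors of $D'$.
2. For each class, choose a median among the values of $u$ on that class. Call these $z^+$ and $z^-$.
3. If $z^+\ne z^-$, put the threshold halfway between them and give each class the side containing its median.
4. Otherwise, let $x_0$ be the data vector with $u(x_0)=z^+=z^-$. Let $p$ and $q$ be the fractions of positives and negatives equal to $x_0$. The positive class *wins* if $q\le\phi(p)$, and the negative class wins otherwise.
5. Give the loser the open side of $u(x_0)$ that holds more of its points. Give the winner $x_0$ and the other side, by placing the threshold sufficiently close to $u(x_0)$.

**Theorem 3.** *$P_\phi$ is efficient, and $V(P_\phi\mid N,(a,b))\le g_\phi(a,b)$ for all $N$ and all $a,b\in[0,1]$. If no vector makes up more than a fraction $\lambda$ of a clean class, then both clean errors are also at most $\frac12+\max\{a,b\}+\frac\lambda2$.*

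*Proof sketch.* If the loser's copies of $x_0$ are tampered, they have used up part of the attacker's budget. If some are genuine, then all of the winner's copies are tampered, and the tie rule limits the loss. See Section A.2.3. ∎

### 6.2 Resilience of Projected Multiclass Classification

Fix $k\ge3$ and $\epsilon\in(0,1)$. The algorithm $P_{k,\epsilon}$ uses a constant $\Delta=O(k^2/\epsilon^2)$.

1. Lift each data vector $x$ to $\tilde x=(1,x)$.
2. Compute a linear map $\Phi$ into $\mathbb R^\Delta$ that preserves the independence of every linearly independent set of at most $\Delta$ lifted vectors.
3. By exhaustive search, find $k$ linear functionals on $\mathbb R^\Delta$ that maximize the smallest class accuracy on the vectors $\Phi\tilde x$. Return their compositions with $x\mapsto\Phi\tilde x$.

**Theorem 4.** *$P_{k,\epsilon}$ is efficient. If some linear classifier has accuracy at least $1-\frac1k$ on every class of $D'$, then $P_{k,\epsilon}(D')$ has accuracy at least $\frac1k-\epsilon$ on every class of $D'$. Consequently, for all $N$ and $\mathbf a$,*
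$$V(P_{k,\epsilon}\mid N,\mathbf a)\le1-\tfrac1k+\max_ia_i+\epsilon .$$

*Proof sketch.* We split the projected data into a low-dimensional core and a diffuse remainder. On the core, the good classifier survives the projection. The remainder can be divided by a fan in any proportions not exceeding $\frac12$. A matching argument reassigns the regions of the core so that the fan can cover every class's shortfall. See Section A.2.4. ∎

### 6.3 Optimality of Efficient Resilient Classification

The upper and lower bounds combine into exact values.

**Theorem 5.** *Assume* P ≠ NP. *For $k=2$ and $(a,b)\in[0,1]^2\setminus\{(0,0)\}$,*
$$V_{\rm eff}(a,b)=\left(\tfrac12+\max\left\{a,\ b,\ \tfrac32\min\{a,b\}\right\}\right)\wedge1 .$$
*For $k\ge3$ and $a\in(0,1]$,*
$$V_{\rm eff}(a,\dots,a)=\left(1-\tfrac1k+a\right)\wedge1 .$$
*In particular, the efficient breakdown point is $1/\max\{k,3\}$.*

*Proof sketch.* For $k=2$ we minimize $g_\phi(a,b)$ over $\phi$. For $k\ge3$, Theorems 2 and 4 match. See Section A.2.5. ∎

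With known budgets, $V_{\rm eff}(a,b)<1$ therefore holds exactly when $\max\{a,b\}<\frac12$ and $\min\{a,b\}<\frac13$. This region has area $\frac29$. No single efficient algorithm covers it.

Call a tie rule *balanced* if $\phi(1-2p)=1-2\phi(p)$ for all $p\in[0,\frac13]$.

**Theorem 6.** *If $\phi$ is balanced, then $\rho(P_\phi\mid N)\ge\frac16-o(1)$ as both class sizes grow. If* P ≠ NP, *every efficient binary algorithm $P$ satisfies*
$$\liminf_{n\to\infty}\rho(P\mid(n,n))\le\tfrac16 .$$

*Proof sketch.* The region $\{g_\phi<1\}$ lies in the union of the square $[0,\frac13]^2$ and two arms. Any area gained in one arm is lost in the other. See Section A.2.6. ∎

There are infinitely many optimal regions, since a balanced rule can be chosen freely as a bijection of $[0,\frac13]$. The identity rule gives the region $\{2a+b<1,\ a+2b<1\}$.

## 7 Case Study

Table 2 evaluates the bounds at class sizes and budgets used in [1]. The entries come from the formulas, and no experiment is involved. The last column concerns the same fractions at unrestricted size and dimension.

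| setting | $N$ | $\alpha$ | majority bound [1] | $g_{\rm id}$ | $V_{\rm eff}$ |
|---|---|---|---|---|---|
| synthetic, overlap attack | (20, 80) | (0, 24) | 0.60 | 0.80 | 0.80 |
| equal classes | (50, 50) | (10, 10) | 0.60 | 0.80 | 0.80 |
| arrhythmia, point attack | (37, 49) | (0, 1) | 0.04 | 0.52 | 0.52 |
| arrhythmia, overlap attack | (37, 49) | (16, 21) | 0.92 | 1 | 1 |

*Table 2: Worst-case error bounds, rounded to two decimals.*

**Synthetic data.** In the first row, convex loss minimization and exact 0-1 loss minimization are both perfectly attackable [1, Propositions 1 and 2]. The median algorithm is resilient there.

**Medical data.** In the last row, about 43% of each class is replaced, and the majority algorithm remains resilient. Unless P = NP, no polynomial-time reformulation of its integer program can keep that guarantee at all sizes and dimensions. The same holds for any procedure that merely finds a classifier satisfying the majority constraint.

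## 8 Conclusions

Requiring polynomial time lowers the breakdown point of linear classification from $\frac12$ to $1/\max\{k,3\}$, assuming P ≠ NP. For two classes, the only worst-case choice left to an efficient algorithm is how to label a contested vector.

**Countermeasures.** The binary threshold $\frac13$ depends on heavily repeated vectors in the *clean* data, as can occur with quantized or sparse features. By Theorem 3, duplicates added by the attacker cause no extra loss. If clean vectors rarely repeat, the median algorithm is resilient almost up to $\frac12$. Guarantees of small error require leaving our setting, for example through bounded dimension or distributional assumptions.

**Future works.** Our lower bounds cover deterministic algorithms with linear outputs. They do not address expected error under random choices hidden from the attacker. For $k\ge3$, the optimum under unequal budgets remains open. The exponent in the running time of $P_{k,\epsilon}$ grows with $k$ and $1/\epsilon$, and a practical version would be useful.

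## References

[1] S. Park, J. Weimer, I. Lee. Resilient linear classification: an approach to deal with attacks on training data. ICCPS 2017. arXiv:1708.03366.

[2] B. Biggio, B. Nelson, P. Laskov. Poisoning attacks against support vector machines. ICML 2012.

[3] M. Kearns, M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.* 22, 1993.

[4] N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. *Theoret. Comput. Sci.* 288, 2002.

[5] G. Blanc. Robust learning with optimal error. arXiv:2604.02555.

[6] A. Klivans, K. Stavropoulos, S. Tikhonov, A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.

[7] J. Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. arXiv:2410.01186.

[8] R. Adhikari, S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662.

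[9] I. Diakonikolas, G. Iakovidis, M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

[10] T. Kanamori, S. Fujiwara, A. Takeda. Breakdown point of robust support vector machine. arXiv:1409.0934.

[11] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[12] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39, 2009.

[13] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.* 39, 2009.

[14] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41, 2012.

[15] S. Ghoshal, R. Saket. Hardness of learning DNFs using halfspaces. STOC 2021. arXiv:1911.06358.

[16] L. Dubins, E. Spanier. How to cut a cake fairly. *Amer. Math. Monthly* 68, 1961.

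[17] P. Schnider. Equipartitions with wedges and cones. arXiv:1910.13352.

[18] B. Klartag. On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.* 12, 2010.

[19] A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.

[20] A. Gabizon, R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica* 28, 2008.

# Appendix

## A Proofs of Lemmas and Theorems

We use two published theorems.

**Ghoshal–Saket [15, Theorem 1.1].** Fix $\nu>0$ and $\ell\in\mathbb N$. Given an explicitly listed distribution on $\{0,1\}^d\times\{0,1\}$, it is NP-hard to distinguish between these cases:

- some conjunction of literals predicts the label with probability at least $1-\nu$;
- every Boolean function of at most $\ell$ halfspaces predicts it with probability at most $\frac12+\nu$.

**Dold [19].** Suppose a nontrivial finite cyclic group acts freely and orthogonally on spheres $S^n$ and $S^{n'}$. If there is a continuous equivariant map $S^n\to S^{n'}$, then $n\le n'$.

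### A.1 Lemmas

An $\mathbf a$-BFA changes the accuracy of any classifier on class $i$ by at most $a_i$ [1, Lemma 1]. The first lemma is a partial converse.

**Lemma 1.** *Let $h^*$ be a linear classifier with nonempty regions whose errors $e_i=1-\mathrm{acc}_i(h^*\mid D')$ satisfy $e_i\le a_i$ for all $i$. Let $h$ be a classifier with $c=\mathrm{acc}_j(h\mid D')<1-e_j$ for some $j$. Then $D'$ is an $\mathbf a$-BFA of a separable $D$ with*
$$\mathrm{acc}_j(h\mid D)\le\max\left\{0,\ c-\frac{\lfloor(a_j-e_j)N_j\rfloor}{N_j}\right\}.$$

*Proof.* Since $c<1-e_j$, some $x\in D_j'$ is classified correctly by $h^*$ and incorrectly by $h$. We build $D$ from $D'$.

In each class $i\ne j$, replace the errors of $h^*$ by a rational point of its $i$th region. In class $j$, replace the errors of $h^*$ by copies of $x$, which does not increase the accuracy of $h$. Then take $\lfloor(a_j-e_j)N_j\rfloor$ points of class $j$ on which $h$ is correct, or all of them if there are fewer, and replace them by copies of $x$.

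The result is separated by $h^*$, and at most $a_iN_i$ points of each class $i$ have changed. ∎

**Lemma 2.** *Fix $\delta\in(0,1)$ and $\ell\in\mathbb N$. An instance is a pair of multisets $X_0,X_1\subset\{0,1\}^d$ of equal size $m\ge d$. Consider two cases.*

- *YES: some affine $f$ has $X_1(f>0)\ge1-\delta$ and $X_0(f<0)\ge1-\delta$.*
- *NO: $X_1(C)\le X_0(C)+\delta$ for every $C=\{f_1>0,\dots,f_\ell>0\}$ with affine $f_1,\dots,f_\ell$.*

*If* P ≠ NP, *then a polynomial-time test that rejects all NO instances also rejects YES instances with arbitrarily large $m$.*

*Proof.* Only finitely many instances have $m$ below a given bound, so it suffices to show that distinguishing the cases is NP-hard.

Take a Ghoshal–Saket instance with $\nu=\delta/8$, and let label 1 have probability $\frac12+\beta$. If $|\beta|>\nu$, a constant function excludes their second case, and we output a fixed YES instance. Otherwise let $\xi_0,\xi_1$ be the distributions conditioned on the label.

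In their first case, the conjunction errs with probability at most $\nu/(\frac12-\nu)\le\delta/3$ under each $\xi_i$. A conjunction is given by the sign of an affine function that does not vanish on the cube.

In their second case, the indicator of $C$ predicts the label with probability
$$\tfrac12+\tfrac12\bigl(\xi_1(C)-\xi_0(C)\bigr)+\beta\bigl(\xi_1(C)+\xi_0(C)-1\bigr)\le\tfrac12+\nu .$$
Hence $\xi_1(C)-\xi_0(C)\le4\nu=\delta/2$.

Let $T$ bound both support sizes, and put $m=\max\{d,\lceil2T/\delta\rceil\}$. Round the probabilities of each $\xi_i$ up or down to multiples of $1/m$, keeping their sum equal to one. This changes the probability of any set by at most $T/(2m)\le\delta/4$, and gives the required $X_0,X_1$. ∎

The next lemma is the rank-preserving construction of Gabizon and Raz [20].

**Lemma 3.** *For every finite $Z\subset\mathbb R^n$ and every $\Delta\ge1$, some linear $\Phi:\mathbb R^n\to\mathbb R^\Delta$ preserves the independence of all linearly independent sets of at most $\Delta$ vectors of $Z$. For fixed $\Delta$ and rational $Z$, such a map can be computed in polynomial time.*

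*Proof.* Let $\Phi_t$ be the matrix with entries $t^{ij}$, where $1\le i\le\Delta$ and $1\le j\le n$. Consider an independent set of size $r\le\Delta$. Its span has a basis $y_1,\dots,y_r$ whose last nonzero coordinates are in positions $j_1<\dots<j_r$.

The entry $(\Phi_ty_l)_i$ has degree $ij_l$ in $t$. By the rearrangement inequality, the diagonal term has strictly the largest degree in $\det\bigl((\Phi_ty_l)_i\bigr)_{i,l\le r}$. This determinant is therefore a nonzero polynomial of degree at most $\Delta^2n$.

There are at most $(|Z|+1)^\Delta$ sets to consider. So some positive integer $t\le\Delta^2n(|Z|+1)^\Delta+1$ works for all of them, and each candidate can be checked by Gaussian elimination. ∎

**Lemma 4.** *Let $J$ be an odd prime and $s=kJ$. Let $\nu_1,\dots,\nu_k$ be finitely supported measures of mass at most one on a finite-dimensional real space $E$. Suppose each gives mass at most $\delta$ to every subspace of dimension at most $s$. Then there is a real-linear map $W:E\to\mathbb C$ such that*
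$$\nu_i(W^{-1}C)\ge r\,\nu_i(E)-\delta-3/J$$
*for every $i$ and every open sector $C$ with apex $0$ and angle $2\pi r$, where $0<r<1$.*

*Proof.* Apply Lemma 3 to the union of the supports to get $A:E\to\mathbb R^{s+1}$. For $w$ in the unit sphere $S^{2s+1}\subset\mathbb C^{s+1}$, put $W_wy=\sum_lw_l(Ay)_l$.

The map $A$ sends $\ker W_w$ into a proper subspace of $\mathbb R^{s+1}$. So the support vectors in $\ker W_w$ span at most $s$ dimensions, and
$$\nu_i(\ker W_w)\le\delta\qquad\text{for all }i,w.\tag{1}$$

For $j\in\mathbb Z_J$ and $z\ne0$, let $\tau_j(z)$ be the tent function of $\arg z$ that equals one at $2\pi j/J$ and vanishes at angular distance $2\pi/J$ or more. These functions sum to one. For $\eta>0$, define
$$\tau_j^\eta(z)=\chi\,\tau_j(z)+\frac{1-\chi}J,\qquad\chi=\frac{|z|}\eta\wedge1,$$
with $\tau_j^\eta(0)=1/J$. These functions are continuous on $\mathbb C$, nonnegative, and also sum to one.

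Consider the array
$$F_{ij}(w)=\int\tau_j^\eta(W_wy)\,d\nu_i(y)-\frac{\nu_i(E)}J .$$
It lies in the space $U$ of $k\times J$ arrays with zero row sums, and $\dim U<s$. Multiplying $w$ by a $J$th root of unity shifts the columns of $F(w)$ cyclically.

The action of $\mathbb Z_J$ on $S^{2s+1}$ is free. So is its action on $U\setminus\{0\}$: because $J$ is prime, an array fixed by a nontrivial shift has constant rows and must vanish. If $F$ had no zero, then $F/\|F\|$ would contradict Dold's theorem. Hence $F(w_\eta)=0$ for some $w_\eta$.

Choose a sequence $\eta\to0$ along which $w_\eta\to w$, and set $W=W_w$. A sector $C$ of angle $2\pi r$ contains $\{\tau_j>0\}$ for all $j$ in a set $I$ of size at least $rJ-3$. For each $\eta$,
$$\int\sum_{j\in I}\tau_j^\eta(W_{w_\eta}y)\,d\nu_i(y)=\frac{|I|}J\,\nu_i(E)\ge r\,\nu_i(E)-\frac3J .$$
By (1), the points of $\ker W$ contribute at most $\delta$ to this integral. At any other point, the integrand tends to $\sum_{j\in I}\tau_j(Wy)\le\mathbf 1\{Wy\in C\}$. Taking the limit proves the claim. ∎

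In the last lemma, $M_{ij}$ will be the mass of class $i$ in region $j$ of the core, and $r_i$ its share of the remainder. The cap $r_i\le\frac12$ is needed because the regions of a linear classifier are convex.

**Lemma 5.** *Let $k\ge3$. Let $M$ be a nonnegative $k\times k$ matrix with row sums $t_i\le1$ and with $t_i-M_{ii}\le1/k$ for all $i$. Then there are a permutation $\gamma$ and numbers $r_i\in[0,\frac12]$ with $\sum_ir_i=1$ such that*
$$M_{i\gamma(i)}+r_i(1-t_i)\ge1/k\qquad\text{for all }i.$$

*Proof.* It suffices to achieve $\sum_ir_i\le1$, since the $r_i$ can then be increased within $[0,\frac12]$. For every $i$,
$$M_{ii}+\frac{1-t_i}{k-1}\ge\frac{M_{ii}+1-t_i}{k-1}\ge\frac1k.\tag{2}$$
If some $M_{jj}\ge1/k$, take the identity permutation, $r_j=0$, and $r_i=1/(k-1)$ for $i\ne j$.

Otherwise every entry of $M$ is at most $1/k$, and every $t_i$ is less than $2/k$. Define
$$r_{ij}=\frac{1/k-M_{ij}}{1-t_i}.$$
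This matrix has row sums one and entries in $[0,\frac1{k-2}]$. By (2), $r_{ii}\le\frac12$.

Call an entry *large* if it exceeds $\frac12$. We need a permutation that avoids the large entries and has cost $\sum_ir_{i\gamma(i)}\le1$.

If no entry is large, one of the $k$ cyclic shifts works, since their average cost is one. This settles $k\ge4$. For $k=3$, each row has at most one large entry, and three cases remain.

*Case 1: exactly one entry $r_{ij}$ is large.* Average over the four permutations that avoid it. Row $i$ contributes $(1-r_{ij})/2<\frac14$. Each other row $i'$ contributes $\frac12r_{i'j}+\frac14(1-r_{i'j})\le\frac38$. The average cost is below one.

*Case 2: two large entries share a column $j$.* They lie in the two rows other than $j$. Set $\gamma(j)=j$, at cost at most $\frac12$. The remaining $2\times2$ block has no large entry and has total less than one. One of its two matchings therefore costs less than $\frac12$.

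*Case 3: there are at least two large entries, all in different columns.* They lie on one permutation $\gamma_0$, whose cost exceeds one. The permutations $\gamma_0+1$ and $\gamma_0+2$ (mod 3) avoid them. The three costs sum to three, so one of these two costs less than one. ∎

### A.2 Theorem Proofs

#### A.2.1 Theorem 1

*Proof.* Take $\delta=1/K$ with an integer $K\ge5$ and $4\delta\le\epsilon$. Let $G=\{0,\delta,2\delta,\dots,1\}$.

**(instances)** Given an instance of Lemma 2 with $\ell=1$, form the multiset
$$S=\{(1,x):x\in X_1\}\uplus\{-(1,x):x\in X_0\}.$$
Write $H_v=\{y:\langle v,y\rangle>0\}$. With $f(x)=\langle v,(1,x)\rangle$, we have
$$S(H_v)=\tfrac12X_1(f>0)+\tfrac12X_0(f<0).$$
So in the YES case some $w$ has $S(H_w)\ge1-\delta$. In the NO case every $v$ has $S(H_v)\le\frac12+\delta$.

For $p,q\in G$, define data $D'_{p,q}$ with $n=2mK$ points per class:

- the positives are $pn$ copies of the origin and $(1-p)K$ copies of $S$;
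- the negatives are $qn$ copies of the origin and $(1-q)K$ copies of $-S$.

Run $P$ on all these data sets, and accept if some output $h=\langle v,\cdot\rangle+\theta$ has $S(H_v)>\frac12+\delta$. This polynomial-time test rejects all NO instances. By Lemma 2, it rejects YES instances with arbitrarily large $n$. Fix one of them, and abbreviate $V(a,b)=V(P\mid(n,n),(a,b))$.

**(attacks)** Say that $(p,q)$ has type $+$ if its output has $\theta\ge0$, and type $-$ otherwise.

For type $+$, the origin is not classified as negative. A point $-y$ with $y\in S$ is classified as negative only if $y\in H_v$. So the negative accuracy on $D'_{p,q}$ is at most $\frac{1-q}2+\delta$. Likewise, for type $-$ the positive accuracy is at most $\frac{1-p}2+\delta$.

Let $h^*_\pm=\langle w,\cdot\rangle\pm\eta$, where $\eta>0$ is less than every positive value of $\langle w,\cdot\rangle$ on $S$. On $D'_{p,q}$, the positive and negative errors are at most
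$$\bigl(p+\delta,\ (1-q)\delta\bigr)\ \text{ for }h^*_-,\qquad\bigl((1-p)\delta,\ q+\delta\bigr)\ \text{ for }h^*_+ .$$

For type $+$, apply Lemma 1 to the negative class with $h^*_-$. For type $-$, apply it to the positive class with $h^*_+$. Its condition $c<1-e_j$ holds because $\frac12+\delta<1-\delta$. Since $1/n\le\delta$, we obtain
$$V(a,b)\ge\left(\tfrac12+b+\tfrac q2-3\delta\right)\wedge1\quad\text{if $(p,q)$ has type $+$, }\ a\ge p+\delta,\ b\ge\delta,\tag{3}$$
$$V(a,b)\ge\left(\tfrac12+a+\tfrac p2-3\delta\right)\wedge1\quad\text{if $(p,q)$ has type $-$, }\ b\ge q+\delta,\ a\ge\delta.\tag{4}$$

We also have
$$V(a,b)\ge\left(\tfrac12+\max\{a,b\}-3\delta\right)\wedge1\quad\text{if }\max\{a,b\}\ge\delta.\tag{5}$$
To see this when $b\ge a$, use $D'_{1,0}$, on which $h^*_+$ has errors at most $(0,\delta)$. If the type is $+$, apply Lemma 1 to the negative class. If the type is $-$, the output misclassifies every positive, and Lemma 1 gives $V=1$. When $a\ge b$, use $D'_{0,1}$ and $h^*_-$ in the same way.

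**(tie rule)** For $p\in G$, let $F(p)$ be the largest $q$ such that $(p',q)$ has type $+$ for some $p'\le p$. Put $F(p)=0$ if there is no such $q$. Then $F$ is nondecreasing.

Let $F_0$ be the piecewise linear function that equals $F$ at the interior grid points and has $F_0(0)=0$ and $F_0(1)=1$. Then
$$\phi(x)=(1-\delta)F_0(x)+\delta x$$
is a tie rule, and $|\phi-F_0|\le\delta$.

We show that $V'=V(a+4\delta,b+4\delta)$ is at least $g_\phi(a,b)$. If $\max\{a,b\}\ge\frac12$, this follows from (5). So assume $a,b<\frac12$.

First, let $p$ be the smallest positive grid point with $p\ge a$. Then $p\le a+\delta<1$ and $F(p)\ge F_0(a)\ge\phi(a)-\delta$. Use (3) if $F(p)>0$ and (5) otherwise. This gives
$$V'\ge\left(\tfrac12+b+\delta+\tfrac{F(p)}2\right)\wedge1\ \ge\ \left(\tfrac12+b+\tfrac{\phi(a)}2\right)\wedge1 .$$

Second, let $p$ be the largest grid point with $p\le\phi^{-1}(b)$. Note that $p<1$. If $p>0$, then $F(p)\le b+\delta<1$, so $(p,F(p)+\delta)$ is a grid pair of type $-$ and (4) applies. If $p=0$, use (5). In both cases,
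$$V'\ge\left(\tfrac12+a+\delta+\tfrac p2\right)\wedge1\ \ge\ \left(\tfrac12+a+\tfrac{\phi^{-1}(b)}2\right)\wedge1 .$$

Thus $V(a+\epsilon,b+\epsilon)\ge V'\ge g_\phi(a,b)$. There are finitely many possible functions $F$, so one tie rule serves for infinitely many $n$. ∎

#### A.2.2 Theorem 2

*Proof.* Choose a rational $\delta>0$ with $(k+2)\delta\le\min\{a,\epsilon,\frac14\}$, and take an instance of Lemma 2 with $\ell=k-1$. Let
$$D_i'=X_0\times\dots\times X_1\times\dots\times X_0,$$
with $k$ factors and with $X_1$ in position $i$. Each class has $n=m^k$ points.

In the YES case, the classifier $h_i^*(x^{(1)},\dots,x^{(k)})=f(x^{(i)})$ has error at most $k\delta$ on each class, by a union bound.

In the NO case, let $B=X_0^k$, and let $R_1,\dots,R_k$ be the regions of any linear classifier. After fixing all blocks except the $i$th, the region $R_i$ is given by $k-1$ strict affine inequalities. Averaging over the fixed blocks gives $D_i'(R_i)\le B(R_i)+\delta$. The regions are disjoint, so some class has accuracy at most $\frac1k+\delta$.

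Accept if $P(D')$ has accuracy above $\frac1k+\delta$ on every class of $D'$. By Lemma 2, this test rejects YES instances with arbitrarily large $n$. On such an instance, some class $j$ has accuracy at most $\frac1k+\delta<1-k\delta$. For $n\ge1/\delta$, Lemma 1 gives clean data on which the accuracy of class $j$ is at most
$$\max\left\{0,\ \tfrac1k-a+(k+2)\delta\right\}.$$
This proves the theorem. ∎

#### A.2.3 Theorem 3

*Proof.* Step 1 is Lemma 3 with $\Delta=1$, applied to the differences of the data vectors. The other steps need only sorting and rational arithmetic.

If the medians differ, each class has accuracy at least $\frac12$ on $D'$. If they coincide, the winner does. The clean error of such a class is at most $\frac12$ plus its budget. It remains to bound the error of the loser.

Suppose the negative class loses, so $q\le\phi(p)$. Its accuracy on $D'$ is at least $(1-q)/2$. Let $q_0\le q$ be the fraction of negatives that are genuine copies of $x_0$.

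The tampered copies of $x_0$ use $q-q_0$ of the budget, and they are misclassified. So the correctly classified tampered points form at most a fraction $b-(q-q_0)$ of the class. The clean negative accuracy is therefore at least
$$\frac{1-q}2-b+q-q_0\ \ge\ \frac12-b-\frac{q_0}2.\tag{6}$$

If $q_0>0$, then $x_0$ is a clean negative vector, so by separability it is not a clean positive vector. All of its positive copies are then tampered, which gives $p\le a$ and $q_0\le q\le\phi(p)\le\phi(a)$. The bound $q_0\le\phi(a)$ also holds when $q_0=0$. Hence the negative error is at most $\frac12+b+\phi(a)/2$.

If the positive class loses, then $p<\phi^{-1}(q)$. The same argument bounds its error by $\frac12+a+\phi^{-1}(b)/2$.

For the last claim, use $q_0\le\lambda$ in (6), and its counterpart for the positive class. ∎

#### A.2.4 Theorem 4

*Proof.* Put $K=\lceil3/\epsilon\rceil$ and $\delta=1/K$. Let $J$ be the least prime with $J\ge3K$, and put $s=kJ$ and $\Delta=skK+1$.

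**(running time)** Lemma 3 computes $\Phi$. Let $Y$ be the set of projected vectors $\Phi\tilde x$, all of which are nonzero.

A tuple of $k$ functionals on $\mathbb R^\Delta$ is a point of $\mathbb R^{k\Delta}$. The accuracies are constant on each open cell of the arrangement of hyperplanes $h_i(y)=h_j(y)$, where $y\in Y$ and $i\ne j$. A small perturbation keeps every correctly classified point correct, so some open cell is optimal.

Since $k\Delta$ is fixed, there are polynomially many cells. They can be listed, with a rational point in each, by inserting the hyperplanes one at a time and solving linear programs.

It remains to show that some tuple has accuracy at least $\frac1k-\epsilon$ on every class. Let $h^*$ have accuracy at least $1-\frac1k$ on every class of $D'$. After a small perturbation, $h^*$ has no ties on the data. Let $\mu_i$ be the empirical distribution of $\Phi\tilde x$ for $x\in D_i'$.

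**(core)** Start with $L=\{0\}\subset\mathbb R^\Delta$. As long as enlarging $L$ by the span of at most $s$ vectors of $Y$ increases $\sum_i\mu_i(L)$ by more than $\delta$, do so. The total mass is $k$, so there are at most $kK$ rounds, and $\dim L<\Delta$ at the end.

Choose a basis $\Phi\tilde x_1,\dots,\Phi\tilde x_l$ of $L$ from $Y$, and let $\tilde L=\mathrm{span}(\tilde x_1,\dots,\tilde x_l)$. Then $\Phi$ maps $\tilde L$ isomorphically onto $L$.

Every data vector with $\Phi\tilde x\in L$ has $\tilde x\in\tilde L$. Otherwise $l+1\le\Delta$ independent lifted vectors would have dependent images. Hence there are linear functionals $f_1,\dots,f_k$ on $\mathbb R^\Delta$ such that
$$f_j(\Phi\tilde x)=h_j^*(x)\quad\text{for every data vector $x$ with }\Phi\tilde x\in L.$$

Let $M_{ij}$ be the $\mu_i$-mass of the points of $L$ at which $f_j$ is largest. The row sums are $t_i=\mu_i(L)$, and the accuracy of $h^*$ gives $t_i-M_{ii}\le1/k$. Take $\gamma$ and $r_1,\dots,r_k$ from Lemma 5, and set
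$$r_i'=(1-\delta)r_i+\delta/k .$$
These numbers sum to one and satisfy $r_i'\ge r_i-\delta$. Since $k\ge3$, they lie in $(0,\frac12)$.

**(remainder)** Restrict each $\mu_i$ to the complement of $L$, and push it forward to $\mathbb R^\Delta/L$. By the stopping rule for $L$, every subspace of dimension at most $s$ has mass at most $\delta$. Lemma 4 therefore gives a linear map $W:\mathbb R^\Delta\to\mathbb R^2$ that vanishes on $L$ and satisfies
$$\mu_i(W^{-1}C)\ge r(1-t_i)-2\delta\tag{7}$$
for every open sector $C$ with apex $0$ and angle $2\pi r$.

Place unit vectors $u_1,\dots,u_k$ around the circle, with angle $2\pi r_i'<\pi$ from $u_i$ to $u_{i+1}$ (indices mod $k$). Let $C_i$ be the open sector between them. The inequalities $\langle v,u_j\rangle\le1$ define a $k$-gon circumscribed about the unit circle. Let $v_i$ be its vertex on sides $i$ and $i+1$.

Every $z\in C_i$ is a positive combination of $u_i$ and $u_{i+1}$. So $v_i$ is the unique maximizer of $\langle\cdot,z\rangle$ on the polygon.

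**(classifier)** For a large constant $\Lambda$, define
$$h_i(y)=\Lambda\langle v_i,Wy\rangle+f_{\gamma(i)}(y).$$
On $L$ the first term vanishes, so class $i$ receives $\mu_i$-mass $M_{i\gamma(i)}$ there. Since $Y$ is finite, for large $\Lambda$ class $i$ also receives every $y\in Y$ with $Wy\in C_i$, and these points lie outside $L$. By (7) and Lemma 5, its accuracy is at least
$$M_{i\gamma(i)}+r_i'(1-t_i)-2\delta\ \ge\ \tfrac1k-3\delta\ \ge\ \tfrac1k-\epsilon .$$

**(resilience)** If $\max_ia_i>1/k$, the bound on $V$ is trivial. Otherwise the clean separator can serve as $h^*$. The output then has clean accuracy at least $\frac1k-\epsilon-a_i$ on class $i$. ∎

#### A.2.5 Theorem 5

*Proof.* For $k\ge3$, let $\epsilon\to0$ in Theorems 2 and 4. For $k=2$, denote the claimed formula by $g(a,b)$.

**(lower bound)** Every tie rule satisfies $g_\phi\ge g$. Indeed, the maximum in Definition 3 is at least $\max\{a,b\}$. If $\phi(a)\ge b$, it is also at least $\frac32b$. Otherwise $\phi^{-1}(b)>a$, and it is at least $\frac32a$.

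For $a,b>0$, Theorem 1 now gives $V_{\rm eff}(a,b)\ge g(a-\epsilon,b-\epsilon)$ for all small $\epsilon$. Continuity of $g$ gives $V_{\rm eff}\ge g$. If exactly one budget is zero, let $\delta\to0$ in (5).

**(upper bound)** By symmetry assume $a\le b$. We may also assume $b<\frac12$, since otherwise $g=1$. For small $\epsilon>0$, choose a tie rule with $\phi(a)\le\epsilon$ and $\phi(a+\epsilon)\ge b$. Then $g_\phi(a,b)\le g(a,b)+\epsilon/2$, and Theorem 3 applies.

Finally, $g(a,a)<1$ exactly when $a<\frac13$, and $1-\frac1k+a<1$ exactly when $a<\frac1k$. ∎

#### A.2.6 Theorem 6

*Proof.* The set where $g_\phi<1$ is
$$\mathcal A_\phi=\{(a,b)\in[0,1]^2:\ 2b+\phi(a)<1,\ \ 2a+\phi^{-1}(b)<1\}.$$
Its boundary is polygonal, so the fraction of budget pairs in it tends to its area as both class sizes grow.

**(bounded)** No point of $\mathcal A_\phi$ has $a,b\ge\frac13$. Such a point would give both $\phi(\frac13)<\frac13$ and $\phi^{-1}(\frac13)<\frac13$, which is impossible.

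Let $Q=[0,\frac13]^2$. The map $(a,b)\mapsto(a,1-2b)$ sends the part of $\mathcal A_\phi$ with $a<\frac13\le b$ into the part of $Q$ above the graph of $\phi$. The map $(a,b)\mapsto(1-2a,b)$ sends the part with $b<\frac13\le a$ into the part of $Q$ below the graph. Both maps double area, so
$$\mathrm{area}(\mathcal A_\phi)\le\tfrac19+\tfrac12\cdot\tfrac19=\tfrac16.\tag{8}$$

Given $P$ and $\epsilon$, take $\phi$ from Theorem 1. For infinitely many $n$, every budget pair at which $P$ is resilient either has a coordinate below $\epsilon$ or lies in $\mathcal A_\phi+(\epsilon,\epsilon)$. Hence $\liminf_n\rho(P\mid(n,n))\le\frac16+2\epsilon$, and $\epsilon$ is arbitrary.

**(tight)** Let $\phi$ be balanced. Then $\phi(\frac13)=\frac13$, the inverse $\phi^{-1}$ is balanced, and $[0,\frac13)^2\subset\mathcal A_\phi$.

Take $(p,q)$ in the interior of $Q$ with $q>\phi(p)$, and put $(a,b)=(p,\frac{1-q}2)$. Then $2b+\phi(a)<1$. Since $\phi(a)<\frac13<b$, we also have $b+2\phi(a)<1$. This says $b<\phi(1-2a)$, or equivalently $2a+\phi^{-1}(b)<1$. Thus $(a,b)\in\mathcal A_\phi$.

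The same argument applies below the graph, with the classes exchanged. So equality holds in (8), and Theorem 3 gives $\rho(P_\phi\mid N)\ge\frac16-o(1)$. ∎
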